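# The Width and Depth of False Minima in the Simplex Search for Maximally Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The simplex search of Leahy and Jeffs minimizes $\sum|x_i|^{1/q}$, $q>1$, by pivoting between basic solutions of a linear system. We ask how far it must look ahead, and how high it must climb, to escape every false minimum. If the optimum has $k$ nonzero terms, looking $k$ pivots ahead suffices, but amounts to exhaustive search. We show that nothing less suffices, even on systems which linear programming solves. Specifically, fix $q$ and take a large $M\times N$ Gaussian system with $2M\le N\le\exp(M^\delta)$, where $\delta>0$ depends on $q$. For a signal with $2\le k\le M^\delta$ nonzero terms of comparable size, there are with high probability exponentially many false minima which survive any $k-1$ pivots, and almost every tableau is within $o(M)$ pivots of one. In contrast, for every system, each false minimum can be escaped by climbing at most $2^{1-1/q}-1$ times the optimal cost. This gives an explicit cooling constant for the stochastic search, and the factor is best possible for inequality constraints.

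## 1. Introduction

We consider the search for a sparse solution of an underdetermined system by means of the program

$$\min_x\ g(x)=\sum_{i=1}^N|x_i|^{1/q}\quad\textit{such that}\quad \mathbf Hx=b,\qquad \mathbf H\in R^{M\times N},\quad q>1. \tag{1}$$

The minimum is attained at a basic solution. Leahy and Jeffs [1], taking an approach related to [2], proposed to find it by pivoting from tableau to tableau while the cost falls. They reported good results, and suggested an explanation: a sparse solution is degenerate, is represented by many tableaus, and so can be approached along many paths. They also gave a simulated annealing version of the search, but found the cooling constant supplied by general theory too large to use.

A natural way to strengthen the search is to inspect all tableaus within $r$ pivots before stopping. If the optimum has $k$ nonzero terms, then $r=k$ removes every false minimum, at the price of trying every support of size $k$. How much smaller can $r$ be on an easy system? Theorem 1 shows that for Gaussian systems, over a range of $k$ beginning at $k=2$, it cannot be smaller at all. Theorem 2 answers the companion question of how much uphill movement is needed instead.

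Earlier work concerns both the global optimum and other notions of local optimum. For Gaussian $\mathbf H$ and $M\ge Ck\log(eN/k)$, a $k$-sparse signal is with high probability the unique minimizer of the $l_1$ norm and of $g$ [3,4,5]. In the Euclidean topology every basic solution is a local minimum of $g$ [6]. This says nothing about pivots, which are long moves. For example, if the optimum has one nonzero term, every tableau is within one pivot of it. Reweighted least squares for eqn (1) is known to converge from points near the signal [7].

The closest results known to us concern exchanges between supports of size $k$, with the squared residual as cost. Gamarnik and Zadik [8] proved that this search has no false minima on Gaussian systems once $M\ge Ck\log N$. Chen, Sheehan and Zadik [9] proved that, for binary signals, its low temperature Metropolis version succeeds once $M$ is a large enough multiple of $k\log(N/k)$. The obstructions found in these papers occur when there are too few equations for $l_1$ recovery. Those found below persist when there are far more equations than it needs.

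For annealing, [1] relies on the bound of [10], which is the radius of the graph times its largest change of cost in one step. Hajek [11] identified the exact constant, for any graph, as the greatest depth of a false minimum. We bound that depth for the graph of tableaus.

Our proofs borrow two ideas. The transfer of a property from a planted to an unplanted random model is familiar from random constraint satisfaction [12]. The replacement of a concave cost by its tangent underlies reweighted $l_1$ minimization [13], and our use of it is related to the edge property of reverse convex programs [14].

Section 2 gives definitions, sections 3 and 4 state the theorems, and section 5 applies them to sparse recovery. Proofs are in the appendices.

## 2. The Graph of Tableaus

Put $p=1/q$ and $q'=q/(q-1)=1/(1-p)$. We write $|v|$ for the Euclidean norm, use $g(v)=\sum|v_i|^p$ for vectors of any length, and assume that $\mathbf H$ has full row rank.

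A *tableau* for eqn (1) is a set $B$ of $M$ independent columns. Its basic solution is the feasible vector supported in $B$, and its cost is the cost of that vector. Two tableaus are adjacent if they differ in one column.

The inequality constraints $b-\epsilon\le\mathbf Hx\le b+\epsilon$ used for beamforming are treated in [1] by writing $x=x^+-x^-$ and adding slack variables which carry no cost. This is a case of the form

$$\min_x\ g(x)=\sum_{i\in \mathcal C}x_i^{p}\quad\textit{such that}\quad \mathbf Hx=b,\quad x\ge0, \tag{2}$$

where $\mathcal C$ is a set of indices. For eqn (2), only tableaus with nonnegative basic solutions are admitted.

We call a tableau $B$ of eqn (1), with basic solution $x$, an *$r$-trap* if $x$ has $M$ nonzero terms, $x$ is not globally optimal, and

$$g(x')>g(x)\quad\text{for every feasible }x'\ne x\text{ with at most }r\text{ nonzero terms outside }B. \tag{3}$$

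Every other tableau within $r$ pivots of an $r$-trap is strictly more expensive. No pivot rule or anti-cycling procedure can therefore release the search from it.

In either form, the *depth* of a nonoptimal tableau of cost $c$ is the least $d\ge0$ such that a cheaper tableau can be reached along a path of cost at most $c+d$.

## 3. Traps of the $l_{1/q}$ Simplex Search

### 3.1. Their Number and Width

The following theorem is proved in Appendix A.

**Theorem 1**

*Fix $q>1$ and let $\delta=(1-p)^2/500$. Let $\mathbf H$ have independent standard Gaussian entries. Let $b=\mathbf Hx^*$, where $x^*$ is a deterministic unit vector whose support $S$ has size $k\le M$. Suppose that*

$$M+k+M^{1-\delta}\le N\le\exp(M^\delta),\qquad 1\le r\le M^\delta, \tag{4}$$

*and that $x^*$ retains norm at least $M^{-\delta}$ when any $r$ of its terms are set to zero. Then, with probability tending to one as $M\to\infty$:*

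*A) All but a vanishing fraction of the tableaus disjoint from $S$ lie within $M^{1-80\delta}$ pivots of an $r$-trap disjoint from $S$. If $k\le M^\delta$, this is true of all but a vanishing fraction of all tableaus.*

*B) The number of $r$-traps disjoint from $S$ is at least*

$$\binom{N-k}{M}\exp(-M^{1-\delta}).$$

The bound in B is $\binom{N-k}{M}^{1-o(1)}$, so its exponent is best possible.

The theorem also limits the explanation offered in [1]. The signal is represented by $\binom{N-k}{M-k}$ tableaus, and for $N\ge3M$ this is at most $2^{-k}\binom{N-k}{M}$. Under the hypotheses of the theorem, if $N\ge 3M$ and $k\ge2M^{1-\delta}$, the traps outnumber the entire degeneracy subgraph of the signal.

### 3.2. How They Form

The traps we construct are nearly degenerate. A small fraction of their terms are spread over a wide range of small magnitudes. A move of size $t$ enlarges the terms far below $t$, and since $|x|^p$ is steep at the origin, this costs more than the move can save elsewhere. Exact zeros could be exchanged for other columns at no cost, but these terms cannot. For large $t$, the move raises the cost of the ordinary terms instead.

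We build such a tableau into a modified random model, and then show that the modified model is statistically indistinguishable from the Gaussian one.

## 4. The Stochastic Search

The next theorem requires no randomness and allows degeneracy. Its proof is in Appendix B. Let $g^*$ denote the optimal cost.

**Theorem 2**

*A) In form (1) or (2), any two tableaus, with basic solutions $x$ and $y$, are joined by a path on which the cost never exceeds*

$$\left[g(x)^{q'}+g(y)^{q'}\right]^{1/q'}. \tag{5}$$

*B) A tableau of cost $c>g^*$ has depth at most*

$$\left[c^{q'}+(g^*)^{q'}\right]^{1/q'}-c\ \le\ g^*\min\left\{2^{1-p}-1,\ (1-p)\left(\frac{g^*}{c}\right)^{1/(q-1)}\right\}. \tag{6}$$

*C) For all $c>g^*>0$, there are inequality constrained problems in two unknowns, with optimal cost $g^*$, in which a tableau of cost $c$ has depth arbitrarily close to the left side of eqn (6).*

The stochastic search of [1] is a Metropolis chain on the tableaus, with symmetric proposals and temperatures $T_j=\gamma/\log(j+j_0+1)$, $\gamma>0$. Hajek's theorem [11] applies to any such chain on a finite connected graph. It states that the probability of occupying a global minimum tends to one if and only if $\sum_j\exp(-d^*/T_j)=\infty$, where $d^*$ is the greatest depth. Here this condition is $\gamma\ge d^*$.

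Hence, for any feasible vector $x^0$, the stochastic search converges in probability to the optimal set whenever

$$\gamma\ \ge\ (2^{1-1/q}-1)\,g(x^0). \tag{7}$$

This constant can be computed from the starting solution, and does not involve the size or radius of the graph. By part C, no smaller factor is valid for all inequality constrained problems. The factor vanishes as $q\to1$, where the problem becomes a linear program.

## 5. Application to Sparse Recovery

Let $\mathbf H$ be Gaussian with $2M\le N\le\exp(M^\delta)$. Let the unit vector $x^*$ have $2\le k\le M^\delta$ nonzero terms, each of magnitude at least $M^{-\delta}$. With probability tending to one, $x^*$ is the unique optimum of eqn (1) and is found by linear programming [3,4,5]. There are then no $k$-traps, since $x'=x^*$ violates eqn (3). Theorem 1 supplies exponentially many $(k-1)$-traps. **The least look-ahead which removes all false minima is therefore exactly $k$.**

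Now keep $k$ and the nonzero values of $x^*$ fixed as $M\to\infty$. By the Gaussian form of the Kashin–Garnaev–Gluskin theorem (see [5]), with probability tending to one every null vector $v$ of $\mathbf H$ satisfies

$$|v|\le\rho\|v\|_1,\qquad \rho=C\sqrt{\log(eN/M)/M}.$$

Hölder's inequality gives $\|v\|_1^{2-p}\le g(v)|v|^{2-2p}$, so $g(v)\ge\rho^{p-2}|v|^p$. A basic solution $x\ne x^*$ must vanish somewhere on $S$. Thus, uniformly in such $x$,

$$g(x)\ \ge\ g(x-x^*)-g(x^*)\ \ge\ \rho^{p-2}\min_{i\in S}|x_i^*|^p-g(x^*)\ \to\ \infty .$$

By eqn (6), $d^*\to0$ in probability. On these systems, any fixed $\gamma>0$ is with high probability a valid cooling constant, although a look-ahead of $k-1$ pivots leaves exponentially many false minima.

## 6. Conclusions

On Gaussian systems in the range of section 5, the false minima of the simplex search are as wide as they can be, and lie near almost every tableau. On every system their depth is at most $(2^{1-1/q}-1)g^*$.

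Theorem 1 is asymptotic, and we have not optimized $\delta$. It does not give the probability that a particular pivot rule, started at random, enters a trap. Theorem 2 does not bound the running time of the annealing, and its sharpness is proved only for inequality constraints.

## 8. Appendix A

Throughout this appendix $M$ is large, and $c,C$ are positive constants depending only on $p$. All estimates are uniform under the hypotheses of Theorem 1. Set

$$\Lambda=\lceil M^\delta\rceil,\quad n=\lfloor M\Lambda^{-80q'}\rfloor,\quad s=\Lambda^6,\quad K=\Lambda^{13},\quad \kappa=\Lambda^{10},\quad m=\lfloor n/\kappa\rfloor,\quad a=M^{-1/5}.$$

The choice of $\delta$ gives

$$\Lambda\le M^{0.002},\qquad n\ge M^{0.84},\qquad \Lambda^{39q'}\le M^{0.08},\qquad \Lambda M^{-(1-p)/6}\le n/M. \tag{8}$$

Let $W_j(\nu,\Sigma)$ denote the Wishart law, that of the Gram matrix of a $\nu\times j$ matrix with independent $N(0,\Sigma)$ rows. For $\nu\ge j$ and $\Sigma>0$, its density is a constant depending on $j,\nu$ times

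$$(\det\Sigma)^{-\nu/2}(\det V)^{(\nu-j-1)/2}\exp(-\tfrac12\operatorname{tr}\Sigma^{-1}V). \tag{9}$$

For $\Sigma=\mathbf I$, $\det V$ is a product of independent $\chi^2$ variables with $\nu-j+1,\dots,\nu$ degrees of freedom [15].

Let $\mathcal T(j,\nu)$ denote the law of a standard Gaussian vector in $R^j$ divided by an independent $\chi_\nu$ variable. Then

$$V\sim W_j(\nu,\mathbf I),\quad u\,|\,V\sim N(0,V^{-1})\quad\Longrightarrow\quad u\sim\mathcal T(j,\nu-j+1). \tag{10}$$

Indeed, integration against eqn (9) shows that $u$ has density proportional to $(1+|u|^2)^{-(\nu+1)/2}$.

**Lemma 1:** *Let $F$ be a random linear map from a Euclidean space of dimension at most $r+1$ into $R^j$, $j\le M$. Suppose that $Fv\sim\mathcal T(j,\nu)$ for each fixed unit vector $v$, where $\nu\ge\Lambda^3$. With probability at least $1-e^{-3\Lambda^2}$, all $v$ satisfy*

$$\|Fv\|_\infty\le C\Lambda|v|/\sqrt\nu,$$

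*and, provided $j\ge\Lambda^3$,*

$$g(Fv)=\left[1+O\left(\Lambda/\sqrt{\min(j,\nu)}\right)\right]\mu_p\,j\,\nu^{-p/2}|v|^p,\qquad \mu_p=E|N(0,1)|^p.$$

**Proof:**

1) Let $w$ be standard Gaussian in $R^j$. The variables $|w_i|^p$ are subgaussian. Thus, outside an event of probability $3e^{-5\Lambda^2}$,
$$\|w\|_\infty\le C\Lambda,\qquad |g(w)-\mu_pj|\le C\Lambda\sqrt j,\qquad |\chi_\nu-\sqrt\nu|\le C\Lambda.$$
This proves the claims for one $v$.

2) Apply 1) on an $M^{-1/p}$-net of the unit sphere, of size at most $(3M^{1/p})^{r+1}\le e^{\Lambda^2}$. Let $Q$ be the maximum of $g(Fv)$ on the sphere. By subadditivity, $g(Fv)$ differs by at most $Q/M$ from its value at a net point. This bounds $Q$, and then extends the second claim to the sphere. The first extends in the same way. **Q.E.D.**

### 8.1. The Modified Model

Fix a set $A$ of $M-n$ indices disjoint from $S$, and let $D$ be its complement. Choose an orthonormal basis of $R^M$, depending only on $\mathbf H_A$, whose first $M-n$ vectors span the range of $\mathbf H_A$. Let $Y$ and $Z$ be the first $M-n$ and last $n$ rows of $\mathbf H_D$ in this basis. Then $\mathbf H_A,Y,Z$ are independent standard Gaussian matrices, and

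$$\mathbf Hv=0\iff Zv_D=0\ \text{ and }\ v_A=\Gamma v_D,\qquad \Gamma=-\mathbf H_A^\dagger\mathbf H_D. \tag{11}$$

The matrix $\Gamma$ depends only on $\mathbf H_A$ and $Y$. By eqn (10), $\Gamma v\sim\mathcal T(M-n,n+1)$ for each fixed unit vector $v$. Regard $x^*$ as a vector in $R^D$, and put $\beta=Zx^*$.

By eqn (4), $D\setminus S$ contains $n$ disjoint pools of $K$ indices each. Let $J$ consist of one index from each pool, numbered $1,\dots,n$ by pool. Put

$$X_J=[Z_J\ |\ {-\beta}],\qquad \mathcal E_J=\{v\in R^D:\ v_J=0,\ v\perp x^*\}.$$

Under the Gaussian law $P$, the matrix $X_J$ is standard Gaussian and independent of the restriction of $Z$ to $\mathcal E_J$. Together they determine $Z$.

Define a law $P_J$ by replacing $X_J$ as follows, keeping the other independent ingredients unchanged. Let $y_1,\dots,y_n$ be independent, with $y_i$ uniform on the set

$$a_i\le|y_i|\le2a_i,\qquad a_i=a\min\{1,(i/m)^\kappa\}.$$

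Independently, let the $n\times n$ matrix $G$ have density proportional to $|\det G|^s\exp(-\frac12\|G\|_F^2)$, so that $G^TG\sim W_n(n+s,\mathbf I)$. Set

$$X_J=G\,O_y,\qquad O_y=(\mathbf I+yy^T)^{-1/2}[\,\mathbf I\ |\ {-y}\,]. \tag{12}$$

The rows of $O_y$ are orthonormal, and $Z_Jy=\beta$. With $\sigma^2=1+|y|^2$, we have

$$\tfrac12na^2\le\sigma^2\le5na^2,\qquad \prod_i(a/a_i)=(m^m/m!)^\kappa\le e^n. \tag{13}$$

**Lemma 2:** *The average of the $K^n$ laws $P_J$ is within $o(1)$ of $P$ in total variation.*

**Proof:**

1) Let $L_J=dP_J/dP$. Since $E_PL_J=1$, it suffices by Cauchy–Schwarz to show that the average of $E_PL_JL_{J'}$ over all pairs $J,J'$ is at most $1+o(1)$.

2) Eqn (12) is a change of variables with Jacobian $|\det G|(1+|y|^2)^{-(n+1)/2}$. Hence $G$ and $y$ are also independent under $P$. There $G$ has exponent $1$ in place of $s$, and $y$ has the Cauchy density
$$f_0(y)=c_n(1+|y|^2)^{-(n+1)/2},\qquad c_n\ge e^{-Cn}n^{n/2}.$$
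Under $P_J$, its density is $f=\prod(2a_i)^{-1}$ on its support. By eqn (13), $f/f_0\le e^{Cn}$.

3) The function $t\mapsto\log E\chi_j^t$ has second derivative $\frac14\psi'((j+t)/2)\le C/j$ for $t\ge0$, where $\psi'$ is the trigamma function. Let $\omega_t=\prod_{j\le n}E\chi_j^t$, the $t$-th absolute moment of a Gaussian determinant. Taking second differences,
$$E_PL_J^2\le e^{Cn}\,\omega_{2s-1}\omega_1/\omega_s^2\le e^{Cn+Cs^2\log n}\le e^{C'n}.$$
The same bound holds for every $E_PL_JL_{J'}$.

4) Suppose that $h=|J\cap J'|\le n/1000$. The matrices $X_J,X_{J'}$ share $h+1$ columns, in the same positions, and under $P$ are independent given these columns. So $E_PL_JL_{J'}$ is the second moment of the likelihood ratio of the shared columns.

Let $V$ be their Gram matrix, and let $v$ be the corresponding part of the unit vector $(y,1)/\sigma$. Under $P$, $V\sim W_{h+1}(n,\mathbf I)$. Under $P_J$ given $y$, eqn (12) gives $V\sim W_{h+1}(n+s,\mathbf I-vv^T)$. Both laws of the columns are invariant under orthogonal maps of $R^n$, so their likelihood ratio is that of $V$. By eqn (9) it is
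$$\ell_v=\frac{(\det V)^{s/2}}{E_P(\det V)^{s/2}}\,(1-|v|^2)^{-(n+s)/2}\exp\left(-\frac{v^TVv}{2(1-|v|^2)}\right).$$
Thus $E_PL_JL_{J'}$ is the mean of $E_P\ell_v\ell_{v'}$ over independent $y,y'$ of density $f$.

5) Put $\rho=v^Tv'$. We have
$$\det\left(\mathbf I+\frac{vv^T}{1-|v|^2}+\frac{v'v'^T}{1-|v'|^2}\right)=\frac{1-\rho^2}{(1-|v|^2)(1-|v'|^2)}.$$
Integration against eqn (9) therefore gives
$$E_P\ell_v\ell_{v'}=\frac{E_P(\det V)^s}{[E_P(\det V)^{s/2}]^2}\,\big[(1-|v|^2)(1-|v'|^2)\big]^{s/2}\,(1-\rho^2)^{-(n+2s)/2}.$$
The first factor is at most $\exp(C(h+1)s^2/n)$, by the derivative bound in 3). The second is at most one.

6) By eqn (13), $\rho=\rho_0+\rho_1$, where $0\le\rho_1\le2/(na^2)$ and $\rho_0$ is a sum of $h$ terms of magnitude at most $8/n$. Hence $|\rho|\le1/2$, and the third factor is at most
$$\exp(n\rho^2)\le\exp\big(2n\rho_0^2+8/(na^4)\big).$$
Given all $|y_i|$ and $|y_i'|$, the terms of $\rho_0$ have independent fair signs. It is thus subgaussian with variance proxy $64h/n^2$, and
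$$E\exp(2n\rho_0^2)\le(1-256h/n)^{-1/2}\le e^{Ch/n}.$$
Since $na^4\to\infty$ and $s^2/n\to0$, we obtain $E_PL_JL_{J'}\le(1+o(1))\exp(Chs^2/n)$.

7) For a uniformly chosen pair $J,J'$, $h$ is binomial with parameters $n$ and $1/K$. By 3) and 6), the average in 1) is at most
$$(1+o(1))\exp(Cs^2/K)+e^{Cn}\,2^nK^{-n/1000}=1+o(1).\qquad\textbf{Q.E.D.}$$

### 8.2. Verification of the Trap

**Lemma 3:** *Under $P_J$, the tableau $B=A\cup J$ is an $r$-trap with probability $1-o(1)$.*

**Proof:**

1) By eqn (11), the basic solution has $x_J=y$ and $x_A=\Gamma z$, where $z=(x-x^*)_D$ and $|z|=\sigma$. Almost surely it has $M$ nonzero terms.

Let $x+d$ be a competitor in eqn (3). Let $\xi\in R^D$ be the part of $d$ outside $B$. Then $\xi\ne0$ determines $d$ linearly, and is supported in one of at most $N^r\le e^{\Lambda^2}$ sets $U$ of size $r$. Put $t=|\xi|$ and $\tau=t/a$. The change of cost is
$$\Delta=g(\xi)+\Delta_J+\Delta_A,\qquad g(\xi)\ge t^p,$$
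where $\Delta_J,\Delta_A$ are the changes on $J$ and $A$. For $x_i\ne0$ we have the elementary bounds
$$|x_i+d_i|^p-|x_i|^p\ \ge\ \max\left\{-|d_i|^p,\ \ -|d_i||x_i|^{p-1},\ \ |d_i|^p-2|x_i|^p\right\}. \tag{14}$$
The estimates in 2) and 3) hold simultaneously for all $\xi$, with probability $1-o(1)$. The remaining steps deduce from them that $\Delta>0$.

2) *The move on $J$.* Write $\xi=\alpha x^*+\xi^\perp$, where $\alpha=\xi^Tx^*$ and $\xi^\perp\in\mathcal E_J$. The hypothesis on $x^*$ gives $\alpha^2\le t^2(1-\Lambda^{-2})$, so $t/\Lambda\le|\xi^\perp|\le t$. Put $u=G^{-1}Z\xi^\perp$. From $Z_Jd_J+Z\xi=0$ and eqn (12),
$$d_J=-u-\zeta y,\qquad \zeta=\alpha+(\sigma-1)\,y^Tu/|y|^2.$$
Given $y$, eqn (10) shows that $G^{-1}Zv\sim\mathcal T(n,s+1)$ for each fixed unit vector $v\in\mathcal E_J$. For each $U$, the vectors $\xi^\perp$ lie in a fixed subspace of dimension at most $r$. Apply Lemma 1 on this subspace to $y^Tu/|y|$ and to every initial segment of $u$. A union bound gives
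$$\|u\|_\infty\le\frac{Ct}{\Lambda^2},\qquad \frac{|y^Tu|}{|y|}\le\frac{Ct}{\Lambda^2},\qquad \sum_{i\le j}|u_i|^p\ge cj\left(\frac t{\Lambda^4}\right)^p\quad(\Lambda^3\le j\le n).$$
Thus $|\zeta|\le2t$ and $\|\zeta y\|_\infty\le4at=o(t/\Lambda^4)$. It follows that
$$\|d_J\|_\infty\le Ct/\Lambda^2,\qquad \sum_{i\le j}|d_i|^p\ge cj\,(t/\Lambda^4)^p\quad(\Lambda^3\le j\le n). \tag{15}$$
Moreover $|z^Td_D|=|y^Td_J-\alpha|\le3t\sigma^2$. The power mean inequality and eqn (15) give $|d_D|^2\ge cnt^2/\Lambda^8$. Hence
$$|z+d_D|^2/\sigma^2\ \ge\ 1-6a\tau+c\tau^2/\Lambda^8. \tag{16}$$

3) *The move on $A$.* Condition on $Z$. For each $U$, the vectors $z$ and $d_D$ lie in a subspace of dimension at most $r+1$, which is independent of $\Gamma$. Apply Lemma 1 to $\Gamma$ on these subspaces. The relative error is $O(\Lambda/\sqrt n)=o(M^{-0.4})$. Thus $cMa^p\le g(x_A)\le CMa^p$, and
$$g(x_A+d_A)\ \ge\ (1-M^{-0.4})\,g(x_A)\,\big(|z+d_D|/\sigma\big)^p. \tag{17}$$
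Lemma 1 and eqn (15) also give $\|d_A\|_\infty\le C\Lambda|d_D|/\sqrt n\le t$.

Since $x_A/\sigma\sim\mathcal T(M-n,n+1)$ and $p>0$, we have $E|x_i|^{p-1}\le Ca^{p-1}$ for $i\in A$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_{i\in A}|x_i|^{p-1}\le\Lambda Ma^{p-1}. \tag{18}$$
Note that $g(x)\ge cM^{1-p/5}>k^{1-p/2}\ge g(x^*)$, so $x$ is not optimal.

4) *Large moves.* Let $\tau_0=\Lambda^{-35q'}$ and suppose that $\tau\ge\tau_0$. Put $w=\tau/\Lambda^4$. By eqn (8), $w\ge M^{-0.08}$ and $6a\tau=o(w^2)$. Eqns (16) and (17) give
$$\Delta_A\ \ge\ cMa^p\min(w^2,w^p)\ \ge\ cMt^p\Lambda^{-8}\tau_0^{2-p}\ \ge\ cM\Lambda^{-78q'}t^p.$$
By eqns (14) and (15), $\Delta_J\ge-nt^p\ge-M\Lambda^{-80q'}t^p$. Hence $\Delta>0$.

5) *Small moves, ordinary terms.* Suppose now that $\tau<\tau_0$. Eqns (14) and (18) give $\Delta_A\ge-Ma^p\Lambda\tau$. The right side of eqn (16) is always at least $1-Ca^2\Lambda^8$, so eqn (17) also gives $\Delta_A\ge-Ma^pM^{-1/3}$. Taking a weighted geometric mean of the two losses and using eqn (8),
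$$\Delta_A\ \ge\ -Ma^p(\Lambda\tau)^{(1+p)/2}M^{-(1-p)/6}\ \ge\ -na^p\tau^{(1+p)/2}.$$
The terms of $J$ with $i>m$ have $|y_i|\ge a$. By eqn (14), they contribute at least $-na^p\tau\ge-na^p\tau^{(1+p)/2}$.

6) *Small moves, graded terms.* Put $\lambda=\Lambda^{-5}$ and $i_*=m\tau^{1/\kappa}\le m$, so that $a_i=t(i/i_*)^\kappa$ for $i\le m$. Divide these indices into three groups, and apply eqns (14) and (15).

- If $i\le(1-\lambda)i_*$, then $|y_i|\le2te^{-\Lambda^5}$. The term contributes at least $|d_i|^p-4t^pe^{-p\Lambda^5}$.
- If $i\ge(1+\lambda)i_*$, then $|y_i|\ge te^{\Lambda^5/2}$. The term contributes at least $-t^pe^{-(1-p)\Lambda^5/2}$.
- At most $2\lambda i_*+1$ indices remain. Each contributes at least $-Ct^p\Lambda^{-2p}$.

The exponentially small quantities sum to $o(t^p)$. Therefore $g(\xi)$ and the terms $i\le m$ together contribute at least
$$(1-o(1))\,t^p+\sum_{i\le(1-\lambda)i_*}|d_i|^p-o(\lambda i_*t^p). \tag{19}$$
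If $\lambda i_*\le1$, this is at least $t^p/2$. If $\lambda i_*>1$, the sum has at least $i_*/2\ge\Lambda^3$ terms, and by eqn (15) it is at least $c\Lambda\cdot\lambda i_*t^p$. In both cases expression (19) is at least
$$\tfrac12\lambda i_*t^p\ \ge\ \tfrac14\Lambda^{-15}\,na^p\,\tau^{p+1/\kappa}.$$

7) Combining 5) and 6),
$$\Delta\ \ge\ na^p\tau^{p+1/\kappa}\left[\tfrac14\Lambda^{-15}-2\tau^{(1-p)/2-1/\kappa}\right].$$
This is positive, because $\tau<\tau_0$ and $\tau_0^{(1-p)/2-1/\kappa}=\Lambda^{-17.5+o(1)}$. **Q.E.D.**

**Theorem 1, Proof:**

1) Consider the event that some $r$-trap contains $A$ and is disjoint from $S$. By Lemma 3 it has probability $1-o(1)$ under every $P_J$. By Lemma 2 it has probability $1-o(1)$ under $P$, uniformly in $A$.

2) Almost surely every set of $M$ columns is a tableau. For each such set $B_0$ with $|B_0\cap S|\le n$, fix $A\subset B_0\setminus S$ of size $M-n$. A trap containing $A$ is within $n\le M^{1-80\delta}$ pivots of $B_0$. Markov's inequality, applied to the fraction of tableaus for which the event in 1) fails, proves part A. When $k\le M^\delta$, every $B_0$ qualifies.

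3) At most $\binom Mn\binom Nn\le N^{2n}$ tableaus lie within $n$ pivots of a given trap. So 2) yields at least $\frac12\binom{N-k}MN^{-2n}$ traps. Since $2N^{2n}\le\exp(M^{1-\delta})$, part B follows. **Q.E.D.**

## 9. Appendix B

**Theorem 2A, Proof:**

1) It suffices to treat form (2). Indeed, replace $\mathbf H$ in form (1) by $[\mathbf H\,|\,{-\mathbf H}]$. Each original tableau lifts to a nonnegative one by a choice of signs. No tableau of the enlarged system contains both copies of a column, so discarding signs preserves costs and takes adjacent tableaus to adjacent or equal ones.

2) Let $w=(1-\theta)x+\theta y$ maximize $g$ on the segment from $x$ to $y$. By subadditivity and Hölder's inequality,
$$g(w)\le(1-\theta)^pg(x)+\theta^pg(y)\le\left[g(x)^{q'}+g(y)^{q'}\right]^{1/q'}.$$

3) Let $\mathcal C'=\{i\in\mathcal C:x_i+y_i>0\}$. Then $w_i>0$ on $\mathcal C'$. Otherwise $w$ would be an endpoint at which $g$ has inward derivative $+\infty$. Define the affine function
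$$\phi(v)=\sum_{i\in\mathcal C'}\left[(1-p)w_i^p+p\,w_i^{p-1}v_i\right].$$
First order optimality of $w$ gives $\phi(x),\phi(y)\le\phi(w)=g(w)$.

4) Let $F$ be the face of the feasible polyhedron on which $v_i=0$ whenever $x_i=y_i=0$. By concavity, $0\le g\le\phi$ on $F$. By the theory of linear programming, each of $x,y$ is joined to a vertex minimizing $\phi$ on $F$ by an edge path in $F$ along which $\phi$ does not increase. The minimizing vertices belong to one face, and are joined by edges within it. Thus $x$ and $y$ are joined by an edge path on which $g\le\phi\le g(w)$.

5) We lift this path to tableaus. The tableaus of a vertex are the bases containing its support, and these are connected by single exchanges.

For an edge from $v$ to $v'$, let $U$ be the union of the two supports. Up to scale, $v'-v$ is the only linear dependence among the columns in $U$. There are distinct $i,j\in U$ with $v_i=0$ and $v'_j=0$, and both take part in this dependence. Hence $U\setminus\{i\}$ and $U\setminus\{j\}$ are independent and have the same span. Completing both by the same columns gives adjacent tableaus for $v$ and $v'$. **Q.E.D.**

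**Theorem 2B, Proof:**

Apply part A with $y$ optimal. The left side of eqn (6) is nonincreasing in $c$, and equals $(2^{1-p}-1)g^*$ at $c=g^*$. The other bound follows from $(1+u)^{1/q'}\le1+u/q'$ with $u=(g^*/c)^{q'}$. **Q.E.D.**

**Theorem 2C, Proof:**

1) Let $x=(c^q,0)$ and $y=(0,(g^*)^q)$. On the segment between them the cost is $(1-\theta)^pc+\theta^pg^*$. This function is strictly concave, and attains the value (5) at some $\theta_0\in(0,1)$.

2) For small $\eta>0$, the arcs
$$v_\pm(\theta)=(1-\theta)x+\theta y\pm\eta\,\theta(1-\theta)\,(1,1),\qquad0\le\theta\le1,$$
bound a centrally symmetric convex region in the nonnegative quadrant. For an integer $L\ge2$, the polygon with vertices $v_\pm(j/L)$, $0\le j\le L$, is also centrally symmetric. It is therefore the feasible set of a system $b-\epsilon\le\mathbf Hv\le b+\epsilon$.

3) In the corresponding form (2), $v_i^+$ and $v_i^-$ cannot both be basic. Every basic feasible solution thus has $v^-=0$ and is a vertex of the polygon. A pivot either stays at a vertex or follows a side.

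4) For sufficiently small $\eta$, we have $g(v_\pm(\theta))>c$ on $(0,\theta_0]$ and $g(v_\pm(\theta))>g^*$ on $[\theta_0,1)$. Near the endpoints this holds because a gain of order $\theta^p$, or $(1-\theta)^p$, dominates a linear loss, uniformly in $\eta$. Elsewhere it follows from 1) by uniform convergence.

5) Hence $y$ is optimal, and every path from $x$ to a cheaper vertex passes a vertex with $|\theta-\theta_0|\le1/L$. As $\eta\to0$ and $L\to\infty$, the cost of that vertex tends to the value (5). **Q.E.D.**
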